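\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Moreau envelopes and a short proof that\\ most convex functions have strong minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planiden and Wang proved that, for a complete metric defined through Moreau envelopes, a generic proper lower semicontinuous convex function on $\R^n$ has a strong minimizer. We give a short, elementary proof. Averaging an envelope with $\frac12\|\cdot\|^2$ makes it uniformly convex on bounded sets and coercive, and these two properties amount to countably many open conditions. The same argument gives generic coercivity, and it is valid in every Hilbert space.
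\end{abstract}

%%%%%
\section{Introduction}\label{sec:intro}
%%%%%

A function has a strong minimizer when all of its minimizing sequences converge to one point of minimum. For such a function, any method that finds the optimal value in the limit also finds the solution. The main theorem of Planiden and Wang \cite[Theorem 4.16]{pw} says that this behaviour is generic among the proper lower semicontinuous (lsc) convex functions on $\R^n$, when the distance between two functions is measured through their Moreau envelopes. The purpose of this paper is to prove that theorem more simply.

The idea is to keep minimizers out of the category argument altogether. We measure an envelope $g$ by its smallest gap in the midpoint convexity inequality at a given scale, and by its smallest slope from the origin to a given sphere. Both quantities are continuous and concave in $g$. For $q=\frac12\|\cdot\|^2$, the gaps are positive and the slopes are unbounded. The same therefore holds for $(1-t)g+tq$, which is again an envelope, however small $t>0$ is. Consequently it holds generically. Unbounded slopes make every minimizing sequence bounded, and positive gaps then make it a Cauchy sequence.

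The paper is arranged as follows. Section~\ref{sec:prelim} fixes the terminology and proves two small lemmas on envelopes. Section~\ref{sec:metric} recalls the metric. Section~\ref{sec:main} contains the category results, and Section~\ref{sec:conc} some closing remarks. The whole proof of the main theorem consists of Lemmas~\ref{lem:basic} and~\ref{lem:segment}, Proposition~\ref{prop:criterion} and Theorem~\ref{thm:main}. The only theorem of convex analysis that it quotes is the existence of an affine minorant. The remaining statements recover completeness and the other category results of \cite{pw}, and add a result on linear perturbations.

We now compare this with earlier proofs. Generic well-posedness in this class goes back to Beer and Lucchetti \cite{bl}, who worked with the epi-distance topology on a Banach space. The standard route to such results needs a criterion for well-posedness in terms of the diameters of sublevel sets, a stability theorem for those diameters, and the construction of a dense set of well-posed problems; see \cite{il,luc} and the account in \cite[Section 5]{rocca}. The proof of generic uniqueness in \cite{pwunique} uses the stability of the iterates of a proximal mapping. In \cite{pw}, the open sets consist of functions whose envelopes have all their near-minimizers in a small ball. Density comes from a study of strongly convex functions and their proximal mappings, and strong minima are then transferred from the envelope to the function. Generic coercivity is a further theorem there, proved through the almost convexity of the range of a maximally monotone operator. Each of these arguments first solves a dense family of problems and then shows that approximate solutions are stable under perturbation. The proof below does neither, and it obtains coercivity along the way. It does not, however, cover the general Banach spaces of \cite{bl}.

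The ingredients have a history of their own. Adding a small multiple of one rotund object, in order to show that rotundity is generic, is a known method. See Klee \cite{klee} for convex bodies, Fabian, Zaj\'{\i}\v{c}ek and Zizler \cite{fzz} for norms, and \cite{barshad,brz,van} for residuality results of this kind for convex functions. The perturbation in Lemma~\ref{lem:segment} appears in the proof of \cite[Lemma 4.3]{pwunique}, and the formula for its envelope is a special case of \cite[Theorem 6.2]{proxav}. The midpoint estimate in Proposition~\ref{prop:criterion} is the one from the classical proof of the projection theorem. Our contribution is the observation that these devices, applied to envelopes and combined with a slope condition, prove the whole theorem.

%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%

\subsection{Notation}

Throughout, $H\neq\{0\}$ is a real Hilbert space; the setting of \cite{pw} is $H=\R^n$. We write $\N=\{1,2,\ldots\}$ and $q=\frac12\|\cdot\|^2$. The set of proper lsc convex functions $f:H\to\R\cup\{\infty\}$ is $\Gamma_0(H)$, and $\dom f$ is the set where $f$ is finite. The conjugate of $f$ is $f^*(v):=\sup_x\{\langle v,x\rangle-f(x)\}$. For $g:H\to\R$ and $i\in\N$, we put $\|g\|_i:=\sup_{\|x\|\le i}|g(x)|$.

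\subsection{Baire category}

\begin{df}
A subset of a metric space is \emph{meagre} if it is a countable union of nowhere dense sets, and \emph{generic} if its complement is meagre.
\end{df}

In \cite{pw}, generic sets are also called sets of second category. Any set that contains a countable intersection of dense open sets is generic.

\subsection{Strong minimizers, coercivity and strong convexity}

\begin{df}
A proper function $f:H\to\R\cup\{\infty\}$
\begin{enumerate}
\item has a \emph{strong minimizer} $\bar x$ if $f(\bar x)=\inf f$, and $x_k\to\bar x$ whenever $f(x_k)\to\inf f$;
\item is \emph{coercive} if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
\item is \emph{strongly convex} if $f-\sigma q$ is convex for some $\sigma>0$.
\end{enumerate}
\end{df}

\subsection{Moreau envelopes}

\begin{df}
The \emph{Moreau envelope} of $f\in\Gamma_0(H)$ is the function
$$e_1f(x):=\inf_{y\in H}\{f(y)+q(x-y)\}.$$
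\end{df}

Only the first part of the following classical fact enters the main argument.

\begin{fact}\emph{(\cite{moreau}; \cite[Chapters 9, 13 and 14]{bc})}\label{fact:classical}
Let $f\in\Gamma_0(H)$. Then
\begin{itemize}
\item[a)] $f\ge\langle v,\cdot\rangle-c$ for some $v\in H$ and $c\in\R$;
\item[b)] $f^*\in\Gamma_0(H)$ and $f^{**}=f$;
\item[c)] $e_1f+e_1f^*=q$.
\end{itemize}
\end{fact}

\begin{lem}\label{lem:basic}
Let $f\in\Gamma_0(H)$. Then $e_1f$ is convex and bounded on bounded sets, and $\inf f\le e_1f\le f$.
\end{lem}
\begin{proof}
With $v,c$ as in Fact~\ref{fact:classical}(a) and $y_0\in\dom f$, we have
$$\langle v,x\rangle-q(v)-c\le e_1f(x)\le f(y_0)+q(x-y_0),$$
which gives the boundedness. The envelope is convex because $f(y)+q(x-y)$ is jointly convex in $(x,y)$. The last two inequalities follow from $q\ge0$ and from the choice $y=x$.
\end{proof}

The next lemma shows that the segment from an envelope to $q$ consists of envelopes.

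\begin{lem}\label{lem:segment}
Let $f\in\Gamma_0(H)$, $0<t<1$ and $s=1-t$. Define $f_t\in\Gamma_0(H)$ by $f_t(x):=sf(x/s)+(t/s)q(x)$. Then
$$e_1f_t=(1-t)e_1f+tq.$$
\end{lem}
\begin{proof}
Expanding the squares gives
$$f_t(sy)+q(x-sy)=s\big(f(y)+q(x-y)\big)+tq(x).$$
Take the infimum over $y$.
\end{proof}

%%%%%
\section{The metric defined by Moreau envelopes}\label{sec:metric}
%%%%%

We use the distance of \cite[Definition 3.3]{pw}, which is attributed there to Attouch and Wets.

\begin{df}
For $f,h\in\Gamma_0(H)$, let
$$d(f,h):=\sum_{i=1}^\infty\frac1{2^i}\,\frac{\|e_1f-e_1h\|_i}{1+\|e_1f-e_1h\|_i}.$$
\end{df}

Thus $d(f_k,f)\to0$ exactly when $e_1f_k\to e_1f$ uniformly on bounded sets. This is all that the main argument uses about $d$. We also record the following result, which for $\R^n$ is \cite[Proposition 3.5 and Corollary 3.6]{pw}.

\begin{prop}\label{prop:complete}
The function $d$ is a complete metric on $\Gamma_0(H)$, and $f\mapsto f^*$ is an isometry of this space onto itself.
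\end{prop}
\begin{proof}
Expanding the square in the definition of the envelope gives
\begin{equation}\label{eq:conj}
q-e_1f=(f+q)^*.
\end{equation}
By Fact~\ref{fact:classical}(b), $e_1f$ therefore determines $f$. Since $u\mapsto u/(1+u)$ is increasing and subadditive on $[0,\infty)$, $d$ is a metric. The statement on conjugation follows from Fact~\ref{fact:classical}(b) and (c).

Let $\{f_k\}$ be a Cauchy sequence. Then $e_1f_k$ converges uniformly on bounded sets to a function $g$ that is convex and bounded on bounded sets, hence continuous. By \eqref{eq:conj}, $h:=q-g$ is a limit of convex functions, so $h\in\Gamma_0(H)$. The proper function $f:=h^*-q$ satisfies
$$f(y)=\sup_x\{g(x)-q(x-y)\}=\sup_u\{g(y+u)-q(u)\},$$
so it is convex and lsc. Finally, $q-e_1f=h^{**}=h$ by \eqref{eq:conj}. Hence $e_1f=g$ and $d(f_k,f)\to0$.
\end{proof}

%%%%%
\section{Baire category results}\label{sec:main}
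%%%%%

We first give a condition on $e_1f$ that forces $f$ to have a strong minimizer, and then show that the condition is generic.

\subsection{A sufficient condition for a strong minimizer}

\begin{df}
Let $g:H\to\R$ be convex and bounded on bounded sets. For $m,r\in\N$, its \emph{gap} $\delta_m(g)$ and \emph{slope} $\kappa_r(g)$ are the real numbers
\begin{align*}
\delta_m(g)&:=\inf\Big\{g(x)+g(y)-2g\big(\tfrac{x+y}2\big):\ \|x\|,\|y\|\le m,\ \|x-y\|\ge\tfrac1m\Big\},\\
\kappa_r(g)&:=\inf_{\|x\|=r}\frac{g(x)-g(0)}{r}.
\end{align*}
\end{df}

By convexity, $\delta_m(g)\ge0$, and the difference quotients of $g$ are nondecreasing along each ray from the origin. Hence
\begin{equation}\label{eq:slope}
g(x)\ge g(0)+\kappa_r(g)\|x\|\quad\mbox{whenever }\|x\|\ge r.
\end{equation}
In particular, $\kappa_r(g)\ge\kappa_1(g)$ for all $r\in\N$.

\begin{prop}\label{prop:criterion}
Let $f\in\Gamma_0(H)$ and $g=e_1f$. Suppose that $\delta_m(g)>0$ for all $m\in\N$, and that $\sup_r\kappa_r(g)=\infty$. Then $f$ is coercive and has a strong minimizer.
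\end{prop}
\begin{proof}
By \eqref{eq:slope}, $g$ is coercive, and hence so is $f\ge g$. As $g$ is also bounded on bounded sets, $\mu:=\inf f=\inf g$ is finite.

Let $f(x_k)\to\mu$. By coercivity, $\{x_k\}$ is bounded. Fix any $m\in\N$ with $m\ge\sup_k\|x_k\|$. For all large $j$ and $k$,
$$g(x_j)+g(x_k)-2g\big(\tfrac{x_j+x_k}2\big)\le f(x_j)+f(x_k)-2\mu<\delta_m(g),$$
which forces $\|x_j-x_k\|<1/m$. So $\{x_k\}$ is a Cauchy sequence, and its limit minimizes $f$ because $f$ is lsc. Any two minimizing sequences have the same limit, since interlacing them gives another minimizing sequence.
\end{proof}

\subsection{The convex functions with strong minimizers form a generic set}

For $H=\R^n$, the following is the main theorem of \cite{pw} together with its companion on coercivity \cite[Theorems 4.16 and 4.17]{pw}.

\begin{thm}\label{thm:main}
The set of functions that are coercive and have a strong minimizer is generic in $(\Gamma_0(H),d)$.
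\end{thm}
\begin{proof}
For $m\in\N$, let
$$V_m:=\{f\in\Gamma_0(H):\ \delta_m(e_1f)>0,\mbox{ and }\kappa_r(e_1f)>m\mbox{ for some }r\in\N\}.$$
Proposition~\ref{prop:criterion} applies to every member of $G:=\bigcap_mV_m$. It suffices to show that each $V_m$ is open and dense.

Replacing $g$ by $h$ changes $\delta_m$ by at most $4\|g-h\|_m$, and $\kappa_r$ by at most $2\|g-h\|_r$. So $\delta_m(e_1f)$ and $\kappa_r(e_1f)$ are continuous in $f$, and $V_m$ is open.

Now let $f\in\Gamma_0(H)$, $g=e_1f$ and $0<t<1$. By Lemma~\ref{lem:segment}, $e_1f_t=(1-t)g+tq$. Since $q(x)+q(y)-2q(\frac{x+y}2)=\frac14\|x-y\|^2$ and $\kappa_r(q)=\frac r2$, we obtain
$$\delta_m(e_1f_t)\ge\frac{t}{4m^2}>0,\qquad
\kappa_r(e_1f_t)\ge(1-t)\kappa_1(g)+\frac{tr}2\to\infty\quad(r\to\infty).$$
Thus $f_t\in V_m$. For each $i$, we have $\|e_1f_t-e_1f\|_i=t\|q-g\|_i\to0$ as $t\searrow0$. So $f_t\to f$, and $V_m$ is dense.
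\end{proof}

Conjugation now gives \cite[Theorem 4.18 and Corollary 4.19]{pw}, as it does in that paper.

\begin{cor}\label{cor:dom}
The set of functions $f$ that have a strong minimizer and satisfy $\dom f=\dom f^*=H$ is generic in $(\Gamma_0(H),d)$.
\end{cor}
\begin{proof}
Let $G$ be as above. By Proposition~\ref{prop:complete}, the set $\{f:\ f\in G\mbox{ and }f^*\in G\}$ is generic. A member of $G$ is coercive and bounded below, so its conjugate is finite everywhere. Apply this to $f$ and to $f^*$, and use $f^{**}=f$.
\end{proof}

The same set $G$ serves for all linear perturbations at once.

\begin{cor}\label{cor:tilt}
The set of functions $f$ such that $f-\langle v,\cdot\rangle$ has a strong minimizer for every $v\in H$ is generic in $(\Gamma_0(H),d)$.
\end{cor}
\begin{proof}
Let $f\in G$, $g=e_1f$ and $v\in H$. Completing the square shows that the envelope of $f-\langle v,\cdot\rangle$ is
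$$h(x)=g(x+v)-\langle v,x\rangle-q(v).$$
Since $g$ is coercive, so is $h$, and hence $\kappa_r(h)\to\infty$. Also $\delta_m(h)\ge\delta_M(g)>0$ for any integer $M\ge m+\|v\|$. Apply Proposition~\ref{prop:criterion}.
\end{proof}

\subsection{The strongly convex functions form a dense, meagre set}

We finish with the two other category results of Planiden and Wang \cite[Theorems 4.11 and 4.12]{pw}. Nothing above depends on them.

\begin{thm}\label{thm:strong}
The set of strongly convex functions is dense and meagre in $(\Gamma_0(H),d)$.
\end{thm}
\begin{proof}
Each $f_t$ is strongly convex and $f_t\to f$ as $t\searrow0$, which proves density.

Suppose that $f-\sigma q$ is convex with $\sigma>0$. Applying Fact~\ref{fact:classical}(a) to this function gives $f\ge q/m-m$ for some $m\in\N$. Then $f^*\le mq+m$, so $f^*$ lies in the closed set
$$C_m:=\Big\{h\in\Gamma_0(H):\ e_1h\le\tfrac m{m+1}\,q+m\Big\}.$$
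As conjugation is a bijective isometry, it remains to show that $C_m$ has empty interior.

Let $h\in\Gamma_0(H)$. Let $h_k$ equal $h$ on the ball $\{\|y\|\le k\}$ and $\infty$ elsewhere; then $h_k\in\Gamma_0(H)$ for large $k$. Fix $i\in\N$. By Fact~\ref{fact:classical}(a), $h(y)+q(x-y)\to\infty$ as $\|y\|\to\infty$, uniformly for $\|x\|\le i$. Since $\|e_1h\|_i<\infty$, it follows that $\|e_1h_k-e_1h\|_i=0$ for large $k$. Hence $h_k\to h$. On the other hand, $\inf h_k$ is finite and
$$e_1h_k(x)\ge\inf h_k+\tfrac12(\|x\|-k)^2\quad\mbox{for }\|x\|\ge k.$$
Letting $\|x\|\to\infty$ shows that $h_k\notin C_m$.
\end{proof}

%%%%%
\section{Conclusion}\label{sec:conc}
%%%%%

The set of Moreau envelopes is star-shaped about $q$, and two properties of $q$, positive gaps and unbounded slopes, pass along the segments to a generic envelope. This accounts for the generic existence of strong minimizers and for generic coercivity, and by duality for generic finiteness. Compactness is never used, so the argument also gives the extension to Hilbert spaces that is proposed at the end of \cite{pw}. Convexity is used for the inequality $\delta_m\ge0$ and for \eqref{eq:slope}, so the prox-bounded case mentioned there is not covered by this method.

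\end{document}
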